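# No Stable Mode Collapse: Global Convergence of the Sinkhorn Divergence Flow on the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein gradient flow of the Sinkhorn divergence is used to move a generative model towards its data, but the loss has spurious equilibria, and convergence to the target is an open problem outside the Gaussian setting. We study this problem on the real line, for the quadratic cost and every fixed regularization strength. For every compactly supported target, we prove that each spurious equilibrium has finite support and contains a **repelling atom**. We then prove **global convergence from every atomless source** with finite second moment, for every finitely supported target and for a generic smooth target density. For an arbitrary compactly supported target, no other limit is possible from such a source. Moreover, any $N$ distinct particles converge to a limit whose error vanishes as $N\to\infty$, uniformly over the initialization.

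## 1 Introduction

The Sinkhorn divergence is a standard loss for generative modeling [5, 6], and its gradient flow is used to train one-step generators [7]. The flow attracts particles to the data through one entropic transport plan and separates them through a second, doubly stochastic one. The loss is convex under mixing of measures [5], but transport can still stall. For example, a point mass at the mean of the target never moves.

The question is whether a diffuse source can be drawn into such a collapsed state. Carlier, Chizat and Laborde [3] prove that the flow is well posed on compact convex domains. Hardion and Lacombe [8] analyze Gaussian sources and targets, and conjecture that a general convergence criterion is tied to the existence and uniqueness of a Monge map. Feng [4] bounds the long-time error for compactly supported laws. We obtain exact convergence on the line, without parametric assumptions or restrictions on the regularization. Our sources are the atomless ones, which are exactly those admitting a Monge map to every target.

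**Our Contributions.**

- **Instability Mechanism:** For every compactly supported target, every spurious equilibrium has an atom whose splitting lowers the loss at second order (Theorem 1).
- **Global Convergence:** Every atomless source converges to every finitely supported target, hence to every finite data set, and to a generic smooth density. For the remaining compactly supported targets, the target is the only possible limit (Theorem 2).
- **Particle Guarantee:** For every compactly supported target, $N$ distinct particles converge, with a limiting error that tends to zero uniformly over their starting positions (Theorem 3).

## 2 Preliminaries and Assumptions

### 2.1 Technical Assumptions

**Assumption 1 (Target and Source).** The target $\nu$ is a probability measure on $[-R,R]$. The source $\mu_0$ belongs to $\mathcal P_2$, the probability measures on $\mathbb R$ with finite second moment.

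For $\varepsilon>0$, define
$$
\mathrm{OT}(\mu,\nu)=\min_{\pi}\int\tfrac12|x-y|^2\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,|\,\mu\otimes\nu),
$$
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. The Sinkhorn divergence to the target is
$$
S(\mu)=\mathrm{OT}(\mu,\nu)-\tfrac12\mathrm{OT}(\mu,\mu)-\tfrac12\mathrm{OT}(\nu,\nu).
$$

*Remark 1 (Scaling).* Dividing all positions by $\sqrt\varepsilon$ reduces the problem to $\varepsilon=1$. Since $R$ is arbitrary, we set $\varepsilon=1$ throughout.

We use the following standard characterization [14]. For marginals in $\mathcal P_2$, the optimal plan is the unique coupling of the form $e^{xy}\gamma(dx)\alpha(dy)$ with $\gamma$ equivalent to $\mu$ and $\alpha$ equivalent to $\nu$. The factors are unique up to $(c\gamma,\alpha/c)$.

Since $\nu$ has compact support, $\alpha$ is finite, and we normalize it to have mass one. By symmetry, the optimal plan from $\mu$ to itself is $e^{xy}\beta(dx)\beta(dy)$ for a unique $\beta$ equivalent to $\mu$. Put
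$$
A(x)=\int e^{xy}\,\alpha(dy),\qquad B(x)=\int e^{xy}\,\beta(dy).
$$
The two plans are then
$$
\mu(dx)\,\frac{e^{xy}\alpha(dy)}{A(x)}\qquad\text{and}\qquad \mu(dx)\,\frac{e^{xy}\beta(dy)}{B(x)}. \tag{1}
$$
The velocity field is the difference of their conditional means:
$$
v_\mu=\frac{A'}{A}-\frac{B'}{B}=\Big(\log\frac AB\Big)'. \tag{2}
$$
We call $\mu$ an *equilibrium* if $v_\mu=0$ on its support, and *spurious* if in addition $\mu\ne\nu$. An atom $x$ of an equilibrium is *repelling* if $v_\mu'(x)>0$.

### 2.2 The Flow

Let $H=L^2(0,1)$. For $X\in H$, write $\mu_X$ for its law and $V(X)=v_{\mu_X}\circ X$. The distance $W_2$ between two measures is the $H$-distance between their quantile functions.

**Assumption 2 (Gradient Flow).** The curve $X:[0,\infty)\to H$ is continuously differentiable, $X_0$ is the quantile function of $\mu_0$, and $\dot X_t=V(X_t)$.

The laws $\mu_t=\mu_{X_t}$ then solve $\partial_t\mu_t+\partial_x(\mu_tv_{\mu_t})=0$. Our results apply to every such curve. The next two lemmas are proved in Appendix A.

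**Lemma 1 (Regularity of the Velocity).**

1. The functions $A,B$ are entire and positive on $\mathbb R$. Moreover, $v_\mu'\le R^2$ and $\|\mathrm{id}+v_\mu\|_{L^4(\mu)}\le R+C_0$, for an absolute constant $C_0$.
2. If $\mu_k\to\mu$ and $\nu_k\to\nu$ in $W_2$, with all targets supported in $[-R,R]$, then the velocity fields and their derivatives converge locally uniformly.
3. The map $X\mapsto S(\mu_X)$ is continuously differentiable on $H$, with gradient $-V(X)$.

**Lemma 2 (Trajectories).** A flow exists for every source. Every flow satisfies $X_t=\Phi_t\circ X_0$, where $\Phi_t$ is the strictly increasing flow map of $\dot x=v_{\mu_t}(x)$. The trajectory is relatively compact in $H$,
$$
\int_0^\infty\|V(X_t)\|^2\,dt<\infty, \tag{3}
$$
and every limit point as $t\to\infty$ is the quantile function of an equilibrium.

## 3 Theoretical Analysis of Mode Collapse

### 3.1 Counting the Maxima of a Ratio

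By (2), particles climb the ratio $A/B$. A stable collapse onto $n$ atoms would need a local maximum at each of them. The next lemma shows that at most $n-1$ are available.

The lemma is related to the mode bounds given by total positivity [9, 16]. Its proof uses Pólya's factorization of a differential operator [15], with $B$ as the first weight. The freedom to choose such weights is studied in [13].

**Lemma 3 (Mode Bound).** Let $\beta$ be a positive measure with exactly $n$ atoms $x_1,\dots,x_n$ and no other mass. Let $\alpha$ be a compactly supported probability measure, and put $r=A/B$. If $r'=0$ and $r''\le0$ at $n$ distinct real points, then $r$ is constant.

*Proof.* Suppose that $r$ is not constant. Write $D=d/dz$, and count real zeros with multiplicity.

1. **Factorization:** For $1\le k\le n$, the Wronskian of $B,B',\dots,B^{(k-1)}$ is
$$
\Delta_k(z)=\det\big(B^{(i+j)}(z)\big)_{0\le i,j<k}.
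$$
This is the Gram determinant of $1,y,\dots,y^{k-1}$ in $L^2(e^{zy}\beta(dy))$, so it is positive. Set $\Delta_0=1$ and $L_0=\mathrm{id}$. Let $L_k$ be the monic differential operator of order $k$ annihilating $B,\dots,B^{(k-1)}$. Explicitly, $L_kf$ is the Wronskian of $B,\dots,B^{(k-1)},f$ divided by $\Delta_k$.

   The function $h_k=L_{k-1}B^{(k-1)}=\Delta_k/\Delta_{k-1}$ is positive, and
$$
L_kf=h_k\Big(\frac{L_{k-1}f}{h_k}\Big)'. \tag{4}
$$
Indeed, both sides are monic operators of order $k$ with the same kernel.

   The functions $B,\dots,B^{(n-1)}$ span the same space as the exponentials $e^{x_iz}$, so $L_n=\prod_i(D-x_i)$. Extend (4) to $k\le2n$ by setting $h_{n+i}(z)=e^{x_iz}$. For $f_k=L_kA$, we obtain
$$
f_1=Br',\qquad f_{2n}(z)=\int\prod_{i=1}^n(y-x_i)^2e^{zy}\,\alpha(dy).
$$

2. **Positivity:** Suppose that $\alpha$ is supported on $\{x_1,\dots,x_n\}$. Then $f_n\equiv0$. Let $k\ge1$ be the last index with $f_k\not\equiv0$. By (4), $f_k$ is a nonzero multiple of $h_{k+1}$ and has no zeros. Rolle's theorem leaves $f_1$ at most $k-1<n$ zeros, a contradiction. Hence $\alpha$ has mass elsewhere, and $f_{2n}>0$.

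3. **Upper Count:** We claim that $f_{2n-j}$ has at most $j$ zeros, and that it is positive near $+\infty$ if it has exactly $j$. This holds for $j=0$.

   For the inductive step, let $F=f_{2n-j}/h_{2n-j+1}$. Its derivative is a positive function times $f_{2n-j+1}$, so Rolle's theorem gives the bound. If $F$ has exactly $j$ zeros, the largest being $b$, then $F'$ has $j-1$ zeros in $(-\infty,b]$. By induction, $F'$ has no others and is positive on $(b,\infty)$. Thus $F>0$ there.

   In particular, $r'$ has at most $2n-1$ zeros, and equality forces $r'>0$ near $+\infty$.

4. **Lower Count:** Suppose that $a$ of the $n$ given points have $r''<0$. Divide $r'$ by $(z-\zeta)^2$ for each of the other $n-a$ points $\zeta$. The quotient is analytic and passes from positive to negative at each of the $a$ points. It has another zero between any two consecutive ones. It therefore has at least $2a-1$ zeros, and at least $2a$ if it is positive near $+\infty$.

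   Hence $r'$ has at least $2n-1$ zeros, and at least $2n$ if it is positive near $+\infty$. This contradicts Step 3. ∎

### 3.2 Instability via a Repelling Atom

**Theorem 1 (No Stable Collapse).** For every compactly supported target, every spurious equilibrium $\mu\in\mathcal P_2$ has finite support and has a repelling atom $x$. If this atom has mass $w$, and $\mu^h$ is obtained by splitting it equally between $x-h$ and $x+h$, then
$$
S(\mu^h)=S(\mu)-\tfrac12\,w\,v_\mu'(x)\,h^2+o(h^2).
$$

*Proof.*

1. **Nonzero Velocity:** If $v_\mu\equiv0$, then $A$ and $B$ are proportional, and so are $\alpha$ and $\beta$. The two plans in (1) coincide, which gives $\nu=\mu$. Thus $v_\mu\not\equiv0$.

2. **Finite Support:** On the support of $\mu$ we have $B'/B=A'/A\in[-R,R]$. As $x\to+\infty$, the tilted mean $B'(x)/B(x)$ tends to $\sup\operatorname{supp}\beta=\sup\operatorname{supp}\mu$. The support is therefore bounded above, and likewise below. It lies in the zero set of the nonzero analytic function $v_\mu$, so it is finite.

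3. **Repulsion:** Let $r=A/B$. At every atom, $r'=0$ and $v_\mu'=r''/r$. The measures $\beta$ and $\mu$ have the same atoms, and $r$ is not constant. Lemma 3 gives an atom with $r''>0$.

4. **Splitting:** By Lemma 1,
$$
\frac{d}{dh}S(\mu^h)=-\frac w2\big(v_{\mu^h}(x+h)-v_{\mu^h}(x-h)\big)=-wh\big(v_\mu'(x)+o(1)\big).
$$
Integrating gives the expansion. ∎

*Note:* Testing stability by splitting an atom also underlies splitting descent for neural networks [10]. Theorem 1 says that such a descent direction always exists here.

**Lemma 4 (Repelling Atoms Cannot Form).** If $\mu_t\to\mu_\infty$ in $W_2$ and $\mu_\infty$ has a repelling atom of mass $w$, then $\mu_0$ has an atom of mass at least $w$.

*Proof.* Let $x$ be the repelling atom. The quantile function of $\mu_\infty$ equals $x$ on an open interval $I$ of length $w$. By monotonicity, $X_t(s)\to x$ for every $s\in I$.

By Lemma 1, $v_{\mu_t}$ is increasing on a fixed neighborhood of $x$ for all large $t$. For $s<s'$ in $I$, the nonnegative gap $X_t(s')-X_t(s)$ is therefore eventually nondecreasing. It tends to zero, so it vanishes at a finite time. Since $\Phi_t$ is injective, $X_0(s)=X_0(s')$. Thus $X_0$ is constant on $I$. ∎

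### 3.3 Isolation of Equilibria

A trajectory might still wander among equilibria without converging. To exclude this, we study equilibria with prescribed weights.

Let $\mu=\sum_{i=1}^nw_i\delta_{x_i}$ with all $w_i>0$, allowing repeated positions. The two optimal plans are $\sum_i\delta_{x_i}\otimes p_i\nu$ and $\sum_{i,j}M_{ij}\delta_{(x_i,x_j)}$, where
$$
p_i(y)=\frac{\gamma_ie^{x_iy}}{\sum_j\gamma_je^{x_jy}},\qquad M_{ij}=\beta_i\beta_je^{x_ix_j}.
$$
With the normalization $\gamma_n=1$, the positive scalings are determined by
$$
\int p_i\,d\nu=w_i\quad(i<n),\qquad \sum_jM_{ij}=w_i\quad(i\le n). \tag{5}
$$

In the variables $\log\gamma_i$ and $\log\beta_i$, the Jacobian of (5) is block diagonal. One block is the leading $(n-1)\times(n-1)$ submatrix of $\int(\operatorname{diag}p-pp^\top)\,d\nu$. It is positive definite because every $p_i$ is positive. The other is $\operatorname{diag}w+M$, which is positive definite because $M$ is positive semidefinite.

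By the implicit function theorem, the scalings are real analytic in $(x,w)$. So is
$$
G_i(x,w)=\int y\,p_i(y)\,\nu(dy)-\sum_jM_{ij}x_j=w_iv_\mu(x_i)=-\partial_{x_i}S(\mu). \tag{6}
$$
Call $\nu$ **regular** if, for every $n$ and $w$, every zero of $G(\cdot,w)$ with $x_1<\dots<x_n$ is isolated.

**Proposition 1 (Regular Targets).**

1. Every finitely supported target is regular.
2. Among positive smooth probability densities on $[-R,R]$, with the $C^\infty$ topology, the regular targets contain a dense $G_\delta$ set.

*Proof.* See Appendices B and C. ∎

### 3.4 Global Convergence

**Theorem 2 (Convergence to the Target).** Let $\mu_0\in\mathcal P_2$ be atomless and let $\nu$ be compactly supported.

1. If $\mu_t$ converges weakly, its limit is $\nu$.
2. If $\nu$ is regular, and in particular if it is finitely supported, then $W_2(\mu_t,\nu)\to0$ and $S(\mu_t)\to0$.

*Proof.* By Lemma 2, a weak limit is also a $W_2$ limit and is an equilibrium. By Lemma 4, it has no repelling atom. Theorem 1 gives the first claim.

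For the second, it suffices to prove that $X_t$ converges. Let $\Omega$ be its nonempty compact set of limit points, and let $Q$ be the quantile function of $\nu$. We may assume that $\Omega\ne\{Q\}$.

1. **Choice of a Limit Point:** By Theorem 1, every element of $\Omega\setminus\{Q\}$ has a finitely supported law. For each $k$, having at most $k$ support points is a closed condition. Baire's theorem gives a nonempty relatively open set $U\subset\Omega\setminus\{Q\}$ on which the number of atoms is bounded. Choose $X^*\in U$ with the largest number of atoms, and write its law as
$$
\mu^*=\sum_{i=1}^nw_i\delta_{x_i},\qquad x_1<\dots<x_n.
$$

2. **Barriers Between Atoms:** The analytic function $v_{\mu^*}$ is not identically zero. In each gap $(x_i,x_{i+1})$, choose a closed interval $J_i$ of positive length on which it does not vanish. By Lemma 1, there are $c,\delta_0>0$ such that $|v_\mu|\ge c$ on every $J_i$ whenever $W_2(\mu,\mu^*)\le\delta_0$.

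   Decrease $\delta_0$ so that every element of $\Omega$ within distance $\delta_0$ of $X^*$ lies in $U$ and gives mass to all $n$ components of $\mathbb R\setminus\bigcup_iJ_i$. Its law then has exactly one atom in each component and no other mass.

3. **Flux Control:** Let $\chi_i$ be smooth, equal to one to the left of $J_i$ and zero to its right. Whenever $\|X_t-X^*\|\le\delta_0$,
$$
\Big|\frac d{dt}\int\chi_i\,d\mu_t\Big|=\Big|\int\chi_i'\,v_{\mu_t}\,d\mu_t\Big|\le\frac{\|\chi_i'\|_\infty}{c}\,\|V(X_t)\|^2. \tag{7}
$$

4. **Excursions:** Suppose that $X_t$ does not converge to $X^*$. For every sufficiently small $\delta\in(0,\delta_0)$, there are times $t_k<t_k'$ with $t_k\to\infty$ and $X_{t_k}\to X^*$, such that $t_k'$ is the first time after $t_k$ at which $\|X_t-X^*\|=\delta$. Along a subsequence, $X_{t_k'}\to X^\delta\in\Omega$, with $\|X^\delta-X^*\|=\delta$.

   Integrate (7) over $[t_k,t_k']$ and use (3). The laws of $X^\delta$ and $X^*$ give the same integral to every $\chi_i$. By Step 2, they have the same weights. The ordered positions $x^\delta$ of $X^\delta$ therefore satisfy
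$$
G(x^\delta,w)=0,\qquad \sum_iw_i(x_i^\delta-x_i)^2=\delta^2.
$$
Since $\delta$ can be arbitrarily small, this contradicts regularity.

Thus $X_t$ converges, and the first claim identifies its limit. Continuity of $S$ completes the proof. ∎

*Remark 2 (Sharpness in the Source).* The flow never splits an atom. If $\mu_0$ has an atom of mass $w$, every limit has an atom of mass at least $w$, so the flow cannot reach a uniform target on more than $1/w$ points. A source in $\mathcal P_2$ therefore converges to every finitely supported target **if and only if** it is atomless.

## 4 Extension to Particles and Collinear Equilibria

### 4.1 Finitely Many Particles

For a finitely supported source, the target need not be regular.

**Theorem 3 (Uniform Particle Guarantee).** For every $R$, there is a function $\omega_R$ with $\omega_R(\eta)\to0$ as $\eta\to0$ for which the following holds. Let $\nu$ be any probability measure on $[-R,R]$. Let $\mu_0$ be finitely supported, with all atoms of mass at most $\eta$. Then $\mu_t$ converges in $W_2$, and
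$$
W_2(\mu_\infty,\nu)\le\omega_R(\eta).
$$
In particular, $N$ equally weighted particles started at any distinct positions have limiting error at most $\omega_R(1/N)$.

*Proof.*

1. **Convergence:** By (6), the coordinates $\sqrt{w_i}\,x_i$ follow the Euclidean gradient flow of a real analytic function. The trajectory is bounded by Lemma 2. Every bounded trajectory of such a flow converges [12]. By Lemma 4, the repelling atoms of the limit have mass at most $\eta$.

2. **Definition of the Bound:** Let $\omega_R(\eta)$ be the supremum of $W_2(\mu,\nu)$ over all targets on $[-R,R]$ and all their equilibria whose repelling atoms have mass at most $\eta$. By Lemma 1, every equilibrium satisfies $\int x^4\,d\mu\le(R+C_0)^4$. These pairs are therefore relatively compact in $W_2$.

3. **Vanishing Error:** Suppose that $\omega_R(\eta)\not\to0$. Then there are such pairs $(\mu_k,\nu_k)\to(\mu,\nu)$ with $\eta_k\to0$ and $\mu\ne\nu$. By Lemma 1, $\mu$ is an equilibrium for $\nu$. By Theorem 1, it has a repelling atom $x$, of mass $w>0$.

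   For large $k$, the velocity field of $(\mu_k,\nu_k)$ has positive derivative on a fixed open interval $I$ around $x$, and $\mu_k(I)\ge w/2$. This field has at most one zero in $I$. All the mass of $\mu_k$ in $I$ therefore forms a single repelling atom, contradicting $\eta_k\to0$. ∎

### 4.2 Collapse onto a Line in Higher Dimensions

In $\mathbb R^d$, the definitions are the same, with $e^{\langle x,y\rangle}$ in place of $e^{xy}$. The Jacobian of $v_\mu$ is the difference of the two conditional covariance matrices in (1).

**Proposition 2 (Collinear Collapse Is Unstable).** Let $\nu$ be compactly supported in $\mathbb R^d$. If a spurious equilibrium $\mu$ with finite second moment is supported on a line $\ell$, then the Jacobian of $v_\mu$ has a positive eigenvalue at some point of its support.

*Proof.* If $\nu$ is supported on $\ell$, apply Theorem 1. Otherwise, fix a point of the support of $\mu$. The two conditional means agree there and lie on $\ell$, so $\nu$ is not supported on a line parallel to $\ell$ either. The first conditional law is equivalent to $\nu$, and thus has positive variance in some direction orthogonal to $\ell$. The second has zero variance in that direction. ∎

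## 5 Conclusion

On the line, a state collapsed onto $n$ atoms creates at most $n-1$ attracting sites. This rules out stable mode collapse for every compactly supported target. It gives global convergence for all finite data sets and generic smooth densities, and a uniform particle guarantee for all compactly supported targets.

We do not know whether non-regular compactly supported targets exist. If they do, our argument excludes every wrong limit of an atomless source but does not exclude a trajectory with no limit. We prove no convergence rate, and make no global claim for unbounded targets or higher dimensions.

## Appendix A: Regularity of the Velocity and the Flow

**Proof of Lemma 1.**

1. **Bounds:** The kernel $e^{xy}$ is positive definite, and $\iint e^{xy}\,d\beta\,d\beta=1$. Apply Cauchy–Schwarz to finite, compactly supported restrictions of $\beta$, and then monotone convergence. This gives
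$$
B(x)\le e^{x^2/2}. \tag{8}
$$
Hence $B$ is entire, as is $A$. The derivative $v_\mu'$ is a difference of conditional variances, the first of which is at most $R^2$.

   Put $b(dx)=e^{x^2/2}\beta(dx)$ and $b_k=b([k,k+1))$. The self-plan is $e^{-(x-y)^2/2}\,b\otimes b$. It has mass one, so $\sum_kb_k^2\le e^{1/2}$, and hence $\sum_kb_kb_{k+j}\le e^{1/2}$ for every $j$. Under this plan,
$$
\mathbb E|x-y|^4\le e^{1/2}\sum_{j\in\mathbb Z}(|j|+1)^4e^{-(|j|-1)_+^2/2}=:C_0^4.
$$
Jensen's inequality gives $\|\mathrm{id}-B'/B\|_{L^4(\mu)}\le C_0$. Since $|A'/A|\le R$, the first claim follows.

2. **Continuity:** By (8) and the compact support of $\alpha_k$, every subsequence has a further subsequence along which $\alpha_k$ and $\beta_k$ converge weakly and their transforms converge locally uniformly on $\mathbb C$. Denote the limits by $\alpha_\infty,\beta_\infty,A_\infty,B_\infty$.

   The identity $\mu_k=B_k\beta_k$ gives $\mu=B_\infty\beta_\infty$. For continuous $f$, the functions $x\mapsto\int f(y)e^{xy}\alpha_k(dy)/A_k(x)$ are uniformly bounded and converge locally uniformly. Thus $\mu(dx)e^{xy}\alpha_\infty(dy)/A_\infty(x)$ has second marginal $\nu$.

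   Both limiting couplings have the product form of Section 2.1. Uniqueness gives $\alpha_\infty=\alpha$ and $\beta_\infty=\beta$. The second claim follows from (2).

3. **Gradient:** The maps $X\mapsto(A'/A)(X)$ and $X\mapsto X-(B'/B)(X)$, with $A,B$ computed from $\mu_X$, are continuous on $H$. Indeed, Step 2 gives convergence in measure, and Step 1 gives a uniform $L^4$ bound.

   Write $O(X,Y)=\mathrm{OT}(\mu_X,\mu_Y)$. Let $K(s,s')$ be the density of the optimal plan relative to $\mu_X\otimes\mu_Y$, evaluated at $(X(s),Y(s'))$. Push $K\,ds\,ds'$ forward by $(X+\xi,Y+\zeta)$. Relative entropy does not increase under a pushforward, so
$$
O(X+\xi,Y+\zeta)-O(X,Y)\le\iint\big(X(s)-Y(s')\big)\big(\xi(s)-\zeta(s')\big)K\,ds\,ds'+\|\xi\|^2+\|\zeta\|^2.
$$
When $\mu_Y=\nu$ and $\zeta=0$, the integral is $\langle X-(A'/A)(X),\xi\rangle$. When $Y=X$ and $\zeta=\xi$, it is $2\langle X-(B'/B)(X),\xi\rangle$. Exchanging the two endpoints and using continuity gives matching lower bounds up to $o(\|\xi\|)$. The gradient of $S$ is therefore $-V$. ∎

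**Proof of Lemma 2.**

1. **Flow Map:** Along any flow, $v_{\mu_t}(x)$ and $v_{\mu_t}'(x)$ are jointly continuous, and $v_{\mu_t}'\le R^2$. The scalar equation thus has unique solutions for all forward times, and $\Phi_t$ is strictly increasing. By Fubini's theorem, $t\mapsto X_t(s)$ has a version solving this equation for almost every $s$. Hence $X_t=\Phi_t\circ X_0$.

2. **Compactness:** By Lemma 1, $\|\dot X_t+X_t\|_{L^4}\le R+C_0$. Therefore
$$
\|X_t-e^{-t}X_0\|_{L^4}\le R+C_0. \tag{9}
$$
The functions $X_t$ are nondecreasing and their squares are uniformly integrable. Helly's selection theorem gives relative compactness in $H$.

3. **Dissipation:** On the compact closure of the trajectory, $S$ and $V$ are bounded and uniformly continuous. The identity $\frac d{dt}S(\mu_t)=-\|V(X_t)\|^2$ gives (3). Its integrand is uniformly continuous in $t$, so it tends to zero. Every limit point thus satisfies $V=0$.

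4. **Existence:** The field $V$ preserves the space of step functions on a fixed finite partition. For a nondecreasing step function $X_0$, Peano's theorem and (9) give a global solution. Approximate a general $X_0$ in $H$ by such functions. As in Step 2, all the resulting trajectories lie in one compact set, so they are uniformly Lipschitz in time. The Arzelà–Ascoli theorem and the continuity of $V$ give a solution starting at $X_0$. ∎

## Appendix B: Ax's Theorem and Finite Targets

We use two standard facts about the zero set of a real analytic map [11]. It is a countable union of analytic submanifolds. It also contains a nonconstant analytic arc through each of its non-isolated points.

**Theorem (Ax [1]).** Let $f_1,\dots,f_q$, with $q\ge1$, be convergent complex power series in one variable. Suppose that no nontrivial rational linear combination of them is constant. Then
$$
\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_q,e^{f_1},\dots,e^{f_q})\ge q+1.
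$$

**Proof of Proposition 1, part 1.** Let $\nu=\sum_k\nu_k\delta_{y_k}$. Suppose that, for some $w$, an ordered zero of $G(\cdot,w)$ is not isolated. Choose a nonconstant analytic arc $x(\tau)$ of zeros passing through it at $\tau=0$. In the field of meromorphic germs at $0$, let $\mathbb F$ be the subfield generated over $\mathbb C$ by all $e^{x_iy_k}$ and $e^{x_ix_j}$.

1. **The Scalings Are Algebraic:** The equations (5) are rational in $(\beta,\gamma)$, with coefficients in $\mathbb F$. Their Jacobian determinant is nonzero at $\tau=0$. Applying to (5) any derivation of $\mathbb F(\beta,\gamma)$ that vanishes on $\mathbb F$ shows that it also vanishes on $\beta$ and $\gamma$. In characteristic zero, a finitely generated extension with no nonzero derivation over its base is algebraic. Thus all $\beta_i$ and $\gamma_i$ are algebraic over $\mathbb F$.

2. **The Positions Are Algebraic:** The matrix $M$ is invertible at $\tau=0$, because the positions are distinct and
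$$
\sum_{i,j}c_ic_je^{x_ix_j}=\sum_{m\ge0}\frac1{m!}\Big(\sum_ic_ix_i^m\Big)^2>0\qquad(c\in\mathbb R^n\setminus\{0\}).
$$
By (6), $x=M^{-1}b$ with $b_i=\sum_k\nu_ky_kp_i(y_k)$. Hence every $x_i$ is algebraic over $\mathbb F$.

3. **Transcendence:** Among the functions $x_iy_k$ and $x_ix_j$, choose a maximal family $f_1,\dots,f_q$ that is linearly independent over $\mathbb Q$ modulo constants. Some $x_i^2$ is nonconstant, so $q\ge1$. By maximality, $\mathbb F$ is algebraic over $\mathbb C(e^{f_1},\dots,e^{f_q})$. By Step 2, so is every $f_j$. The transcendence degree in Ax's theorem is therefore at most $q$, a contradiction. ∎

## Appendix C: Generic Smooth Targets

**Proof of Proposition 1, part 2.** For a configuration $(x,w)$, put
$$
\Gamma(y)=\sum_j\gamma_je^{x_jy},\qquad g=\log\Gamma,\qquad \mathcal E=\mathrm{OT}(\mu,\nu)-\tfrac12\mathrm{OT}(\mu,\mu).
$$
Substituting the optimal plans gives
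$$
\mathcal E=\int\big(\tfrac12y^2-g(y)\big)\,\nu(dy)+\sum_iw_i\log\frac{\gamma_i}{\beta_i}. \tag{10}
$$
By (5), the partial derivatives of the right side in $\gamma$ vanish. Also, $\beta$ does not depend on $\nu$. The derivative of $\mathcal E$ under a zero-mean perturbation $f$ of the target density is thus $\int(\frac12y^2-g)f\,dy$.

1. **An Arc Gives Independent Potentials:** Suppose that $\nu$ is not regular. For some $w$, there is a nonconstant analytic arc $x(\tau)$ of ordered zeros of $G(\cdot,w)$. By (6), $\mathcal E$ is constant along it. We claim that the functions $g_\tau$ on $[-R,R]$ span an infinite-dimensional space modulo constants.

   Otherwise, by analytic continuation, all the meromorphic functions $\Gamma_\tau'/\Gamma_\tau$ are linear combinations of finitely many of them. The complex zeros of all the $\Gamma_\tau$ then lie in one closed discrete set. By Rouché's theorem, the multiplicity at each point of this set is independent of $\tau$. Hadamard's factorization gives
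$$
\Gamma_\tau(y)=e^{a(\tau)+b(\tau)y}\,\Gamma_0(y),
$$
so $x_i(\tau)=x_i(0)+b(\tau)$ for every $i$. Summing the equations $G_i=0$ gives $\sum_iw_ix_i=\int y\,d\nu$. Hence $b(\tau)=0$, a contradiction.

2. **Countably Many Closed Sets:** Let $P_1,P_2,\dots$ be the nonconstant Legendre polynomials on $[-R,R]$. By Step 1, a non-regular target admits weights $w$, configurations $x^0,\dots,x^n\in\mathbb R^n$ with potentials $g^0,\dots,g^n$, and an integer $m$, such that
$$
G(x^l,w)=0,\qquad \mathcal E(x^l,w)=\mathcal E(x^0,w)\qquad(0\le l\le n), \tag{11}
$$
and the $n\times m$ matrix
$$
T_{la}=\int_{-R}^R(g^l-g^0)P_a\,dy\qquad(1\le l\le n,\ 1\le a\le m)
$$
has rank $n$.

   Let $\mathcal B_{n,m,k}$ consist of the densities for which (11) has a solution with $w_i\ge1/k$, $|x_i^l|\le k$ and $\det(TT^\top)\ge1/k$. These sets are closed, by compactness and continuity. They cover the non-regular densities.

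3. **Empty Interior:** Suppose that $\rho$ is an interior point of $\mathcal B_{n,m,k}$. Consider the densities $\rho_\theta=\rho+\sum_{a\le m}\theta_aP_a$ for small $\theta\in\mathbb R^m$. The tuples $(\theta,w,x^0,\dots,x^n)$ satisfying (11) and $\det(TT^\top)>0$ form an analytic subset of an open set, and hence a countable union of analytic submanifolds. Their projection covers a neighborhood of $\theta=0$.

   By Sard's theorem [2], the projection is a submersion at some point of one of these submanifolds. We obtain a smooth local family of solutions $w(\theta),x^l(\theta)$. Differentiate the energy equalities in (11) with respect to $\theta$. The derivatives through the positions vanish because $G=0$. By (10), what remains is
$$
T=C\,D_\theta w
$$
for some matrix $C$. The weights sum to one, so the right side has rank at most $n-1$. This contradicts $\operatorname{rank}T=n$.

Each $\mathcal B_{n,m,k}$ is therefore nowhere dense. The positive smooth probability densities form an open subset of a complete metric space, so Baire's theorem completes the proof. ∎
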